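# Ancestral Graph Models with Quantum Hidden Causes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies discrete data generated by the canonical DAG of an ancestral graph when each hidden common cause is an arbitrary quantum system. Such systems cannot in general be replaced by small ones. We show nevertheless that, for a graph of bounded degree on $n$ vertices, $n^{1+o(1)}$ real parameters describe the process to any fixed accuracy under all interventions at once, and $n^{1+o(1)}$ observations suffice to learn its distribution. For variables with at least three states we bound the minimax risk of every such graph, from above and below, in terms of the growth of balls in its bi-directed part. If the mechanisms are noisy, the upper bound survives arbitrary marginalizing and conditioning. By contrast, the Markov model of the same graph may require exponentially many observations.

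**Key words:** Ancestral graph, canonical DAG, latent variable, quantum network, tensor network, metric entropy, minimax risk, marginalizing and conditioning.

## 1 Introduction

Our aim is to determine how much data is needed to learn a sparse causal system whose hidden common causes have unlimited size and need not be classical.

Richardson and Spirtes (2002) attach two objects to an ancestral graph $\mathcal G$. The first is the Markov model $\mathcal M(\mathcal G)$, consisting of the distributions that obey the independence relations of $\mathcal G$. The second is the canonical DAG, which has a hidden cause for each bi-directed edge and a selection variable for each undirected edge. Write $\mathcal C(\mathcal G)$ for the distributions that it generates.

Their opening example has two randomized treatments and two confounded outcomes, and leads to the graph

$$t_1\to y_1\leftrightarrow y_2\leftarrow t_2 .$$

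This is also the design of a Bell experiment. Allowing the hidden causes to be quantum systems gives a third model, with

$$\mathcal C(\mathcal G)\subseteq\mathcal Q(\mathcal G)\subseteq\mathcal M(\mathcal G)$$

(see Henson et al., 2014). In the example both inclusions are strict (Bell, 1964; Tsirelson, 1980; Popescu and Rohrlich, 1994).

One reason for introducing ancestral graphs was that inference should not hinge on assumptions about what is unobserved. The model $\mathcal Q(\mathcal G)$ assumes less than $\mathcal C(\mathcal G)$, but it looks far less tractable:

- A classical hidden cause may always be given finitely many states (Rosset et al., 2018). A quantum one may not.
- Even for the graph above, with a fixed number of observed states, accuracy $\varepsilon$ can require a system of dimension $2^{\Omega(\varepsilon^{-1/8})}$ (Coladangelo, 2020).
- When the number of observed states varies, no computable function of it bounds the dimension needed for a fixed accuracy (Ji et al., 2020).

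It might seem that one must either commit to classical causes or retreat to $\mathcal M(\mathcal G)$. We show that neither is necessary. Let $B(v,r)$ be the set of vertices within $r$ bi-directed edges of $v$, and put

$$\psi_v(\lambda)=\inf_{r=1,2,\dots}\Big\{|B(v,r)|+\frac{\lambda}{r}\Big\}. \tag{1}$$

Our main theorem concerns graphs of bounded degree and variables with a fixed number $q\ge3$ of states. It shows that the minimax Kullback–Leibler risk from $N\ge n$ observations satisfies

$$\frac cN\sum_v e^{c\psi_v(\log N)}\le R_N(\mathcal C(\mathcal G))\le R_N(\mathcal Q(\mathcal G))\le\frac{C\log N}{N}\sum_v e^{C\psi_v(\log N)} .$$

The upper bound also holds for binary variables, and is never more than $nN^{-1+O(1/\log\log N)}$. On the other hand, learning the Markov model of a bi-directed binary tree takes $2^{\Omega(n)}$ observations.

Since the hidden systems cannot be made small, the proof has to leave the model. We approximate by classical hidden variable formulae whose entries may be negative. Without positivity, an error made at one edge could be amplified by the changes made at all the others. The central step is to find a substitute for positivity that survives these changes.

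Section 2 defines the models. Section 3 introduces this substitute, which we call stability, and shows that quantum processes possess it. Section 4 proves that stable networks can be compressed (Theorem 4.4), and Section 5 deduces the parametrization (Theorem 5.1). Section 6 establishes the risk bounds (Theorem 6.1) and extends the upper bound to marginalizing and conditioning (Theorem 6.4). Section 7 treats the Markov model. Earlier work is compared in Section 8, and Section 9 describes what remains open.

## 2 Basic Definitions

### 2.1 Sparse Graphs

Let $\mathcal G$ be an ancestral graph with vertex set $V$, and let $n=|V|$. We need only two consequences of the definition: there are no directed cycles, and an endpoint of an undirected edge has no parents or spouses. The results therefore also cover acyclic directed mixed graphs.

Let $U$ be the set of endpoints of undirected edges. Let $\Gamma$ be the simple graph on $V$ formed by the bi-directed edges. Its components are called *districts*. Distances are measured in $\Gamma$, and $B(W,r)$ is the set of vertices within distance $r$ of $W$. An edge is identified with its pair of endpoints.

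We call $\mathcal G$ *$\Delta$-sparse* if each vertex has at most $\Delta$ parents, at most $\Delta$ spouses and at most $\Delta$ neighbours. Throughout, $\mathcal G$ is $\Delta$-sparse with $\Delta\ge1$, and each variable takes values in a set $[q]$ of size $q\ge2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Delta$ and $q$, and may change from line to line.

The quantity (1) plays the role of an effective district size.

**Proposition 2.1**

(i) *$\psi_v(\lambda)$ is non-decreasing in $\lambda$ and lies between $1$ and the size of the district of $v$. For $t\ge1$, $\psi_v(t\lambda)\le t\psi_v(\lambda)$.*

(ii) *If $\lambda\ge2$ then $\psi_v(\lambda)\le C\lambda/\log\lambda$.*

(iii) *Let $2\le\lambda\le n$. Then $\psi_v(\lambda)$ has order $\lambda/\log\lambda$ if $\Gamma$ is a complete binary tree, and order $\lambda^{d/(d+1)}$ if $\Gamma$ is a $d$-dimensional cubic grid.*

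*Proof:* (i) is immediate. For (ii), use $|B(v,r)|\le(\Delta+1)^r$ with $r=\lceil\log\lambda/(2\log(\Delta+1))\rceil$. For (iii), substitute the following in (1). In the tree $|B(v,r)|\ge\min\{n,2^{\lfloor r/2\rfloor}\}$, and in the grid $|B(v,r)|$ has order $\min\{n,r^d\}$. □

### 2.2 Quantum Processes

A *process* on $\mathcal G$ consists of the following.

(i) For each edge $e=\{u,v\}$ of $\Gamma$, a *source*. This is a positive semidefinite matrix $\rho_e$ of trace one on a product $\mathcal H_{e,u}\otimes\mathcal H_{e,v}$ of finite-dimensional complex Hilbert spaces.

(ii) For each $v\notin U$ and each value $z$ of its parents, a *mechanism*. This is a family of positive semidefinite matrices $M_v(y,z)$, $y\in[q]$, on $\bigotimes_{e\ni v}\mathcal H_{e,v}$, with $\sum_yM_v(y,z)=I$.

(iii) A distribution $\pi$ on $[q]^U$ that is proportional to a product of non-negative functions, one for each undirected edge, of the values at its endpoints.

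A pair $a_v=(y_v,z_v)$ is a *label* of $v$. A vertex in $U$ has one dummy label, with $M_v=1$. For $W\subseteq V$ and a vector $a$ of labels, define

$$Q_W(a)=\operatorname{tr}\Big[\Big(\bigotimes_e\rho_e\Big)\Big(\bigotimes_{v\in W}M_v(a_v)\otimes I\Big)\Big].$$

An *experiment* $\xi$ assigns values to a set $A$ with $U\subseteq A\subseteq V$. For $x\in[q]^{V\setminus U}$, let $a^\xi(x)$ be the label vector in which $y_v=x_v$, while $z_v$ is read from $\xi$ on $A$ and from $x$ elsewhere. Summing over children before their parents gives

$$\sum_{x_{W\setminus U}}Q_W(a^\xi(x))=1 \tag{2}$$

for every $W$ and all values of the other coordinates of $x$.

In particular $Q^\xi(x)=Q_V(a^\xi(x))$ is a distribution. When $A=U$ it is the conditional distribution given $X_U=\xi$, and the *distribution of the process* is $\pi(\xi)Q^\xi(x)$. For larger $A$, its margin on $V\setminus A$ describes an intervention on $A\setminus U$.

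Let $\mathcal Q(\mathcal G)$ be the closure of the set of distributions of processes. Let $\mathcal C(\mathcal G)$ be the corresponding set when all matrices are diagonal. This is the usual model of the canonical DAG, after marginalizing and conditioning. No bound is placed on the dimensions, and taking closures admits infinite-dimensional and continuous sources.

For $0<\alpha\le1$, a process is *$\alpha$-noisy* if $M_v(a_v)\succeq\alpha I$ for all $v$ and $a_v$.

### 2.3 Risk

For a set $\mathcal P$ of distributions, let

$$R_N(\mathcal P)=\inf_{\hat P}\sup_{P\in\mathcal P}\mathrm E\,\mathrm{KL}(P\,\|\,\hat P),$$

where $\hat P$ is any distribution computed from $N$ independent observations from $P$. By Pinsker's inequality, upper bounds on $R_N$ also control total variation.

## 3 Stable Networks

In this section we isolate the two properties of a quantum process that the proof will use.

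### 3.1 Definition of a Stable Network

Suppose that each vertex of $\Gamma$ has a finite set of labels. A *network* $T$ assigns a finite-dimensional real Euclidean space $\mathcal E_e$ to each edge, and to each vertex and label a tensor

$$T_v(a_v)\in\bigotimes_{e\ni v}\mathcal E_e,\qquad\|T_v(a_v)\|\le1 .$$

All norms of tensors are Euclidean, and an empty tensor product is $\mathbb R$.

For $W\subseteq V$, let $\partial W$ be the set of edges with exactly one endpoint in $W$. Contracting the tensors in $W$ along all edges inside $W$ gives

$$T_W(a)\in\mathcal E_{\partial W}=\bigotimes_{e\in\partial W}\mathcal E_e ,$$

with $T_\emptyset=1$. The real number $T_V(a)$ is the *value* of the network.

A *weight* is a non-negative function $w$ on label vectors. Put

$$h_T(H)=\sum_aw(a)\,\|T_{V\setminus H}(a)\| .$$

We say that $T$ is *$(K,\kappa)$-stable for $w$* if $h_T(H)\le K\kappa^{|H|}$ for all $H\subseteq V$. In words, cutting a hole in the network increases its total mass by a factor that depends on the size of the hole, and not on $n$.

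**Lemma 3.1**

(i) *If $H\subseteq H'$ then $h_T(H)\le h_T(H')$.*

(ii) *Suppose that $T'$ differs from $T$ only at vertices and edges inside $W$, and that $\|T'_W(a)-T_W(a)\|\le\delta$ for all $a$. If $H\cap W=\emptyset$ then*

$$\sum_aw(a)\,\|T'_{V\setminus H}(a)-T_{V\setminus H}(a)\|\le\delta\,h_T(H\cup W).$$

*Proof:* A contraction of two tensors is a matrix product, so its norm is at most the product of their norms. In particular $\|T_W\|\le1$ for all $W$. For (i), contract $T_{H'\setminus H}$ with $T_{V\setminus H'}$. For (ii), contract $T'_W-T_W$ with $T_{V\setminus(H\cup W)}$. □

### 3.2 Quantum Processes Are Stable

**Lemma 3.2** *For every process there is a network with $T_V(a)=Q_V(a)$ and*

$$\|T_{V\setminus H}(a)\|\le Q_{V\setminus B(H,1)}(a)\qquad\text{for all }H\text{ and }a.$$

*Proof:* Purify each source, giving the extra system to one endpoint, which ignores it. Pass to Schmidt bases and compress the mechanisms to their spans. This leaves every $Q_W$ unchanged. Source $e$ is now the vector $\phi_e=\sum_i\sqrt{p_i}\,|i\rangle|i\rangle$. Let $D_e=\operatorname{diag}(p_i)$. For Hermitian $X$ and $Y$,

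$$\langle\phi_e,(X\otimes Y)\phi_e\rangle=\sum_{i,j}\sqrt{p_ip_j}\,X_{ij}Y_{ij}=\operatorname{tr}\big[(D_e^{1/4}XD_e^{1/4})(D_e^{1/4}YD_e^{1/4})^{\top}\big]. \tag{3}$$

Let $\mathcal E_e$ be the real space of Hermitian matrices with the trace inner product. Transposition is an isometry of $\mathcal E_e$. A real tensor product of such spaces is the space of Hermitian matrices on the product of the Hilbert spaces.

Designate one endpoint of each edge. Put $D_v=\bigotimes_{e\ni v}D_e$. Let $T_v(a_v)$ be $D_v^{1/4}M_v(a_v)D_v^{1/4}$, transposed in the factors for which $v$ is the designated endpoint.

For $W\subseteq V$, let $M_W(a)$ be the partial expectation of $\bigotimes_{v\in W}M_v(a_v)$ in the vectors $\phi_e$ of the edges inside $W$. Let $D=\bigotimes_{e\in\partial W}D_e$. Then $T_W(a)$ equals $D^{1/4}M_W(a)D^{1/4}$, up to transposition of factors. Indeed both expressions are multilinear in the $M_v$, and by (3) they agree when each $M_v$ is a tensor product of Hermitian matrices.

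If $0\preceq M_W(a)\preceq tI$, then $0\preceq D^{1/4}M_W(a)D^{1/4}\preceq tD^{1/2}$, and so

$$\|T_W(a)\|\le t\,\|D^{1/2}\|=t .$$

Taking $W=\{v\}$ and $t=1$ shows that $T$ is a network. Its value is $M_V(a)=Q_V(a)$.

Finally take $W=V\setminus H$. Replacing $M_v$ by $I$ for $v\in B(H,1)\setminus H$ can only increase $M_W(a)$ in the semidefinite order. Every edge at a vertex outside $B(H,1)$ lies inside $W$, so the result is $Q_{V\setminus B(H,1)}(a)I$. This gives the required value of $t$. □

**Corollary 3.3** *Let $T$ be the network of Lemma 3.2.*

(i) *For each experiment $\xi$, $T$ is $(1,q^{\Delta+1})$-stable for the indicator of $\{a^\xi(x):x\in[q]^{V\setminus U}\}$.*

(ii) *If the process is $\alpha$-noisy then, for each $a$, $T$ is $(1,\alpha^{-\Delta-1})$-stable for the weight equal to $1/Q_V(a)$ at $a$ and zero elsewhere.*

*Proof:* We have $|B(H,1)|\le(\Delta+1)|H|$. For (i), fix $x$ on $B(H,1)$ and apply (2) to the other coordinates. This gives $h_T(H)\le q^{|B(H,1)|}$. For (ii), use $Q_V(a)\ge\alpha^{|B(H,1)|}Q_{V\setminus B(H,1)}(a)$. □

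## 4 Compressing a Stable Network

In this section each vertex has at most $b$ labels, $\kappa\ge1$, and $\lambda\ge\log(2n)$. Constants depend only on $\Delta$, $b$ and $\kappa$. We abbreviate $\psi_v=\psi_v(\lambda)$ and $\psi_e=\min_{v\in e}\psi_v$. Our goal is:

**Theorem 4.4** *There is a list of at most $\exp(C\lambda\sum_ve^{C\psi_v})$ networks, each with $\dim\mathcal E_e\le e^{C\psi_e}$ for all $e$, that has the following property. For every network $T$, some $T'$ in the list satisfies*

$$\sum_aw(a)\,|T'_V(a)-T_V(a)|\le Cne^{-\lambda}$$

*for every weight $w$ for which $T$ is $(1,\kappa)$-stable.*

Note that $T'$ does not depend on $w$. We compress first one edge, then a matching, and then the whole graph.

### 4.1 Transmission Through an Annulus

Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. We use the inequality of Horn (1950): for matrices $X$, $Y$ and every $k$,

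$$\prod_{j\le k}\sigma_j(XY)\le\prod_{j\le k}\sigma_j(X)\sigma_j(Y).$$

**Lemma 4.1** *Let $e$ be an edge, $r\ge1$ and $B=B(e,r)$. There is a linear map $\Phi(a):\mathcal E_{\partial e}\to\mathcal E_{\partial B}$, determined by the tensors in $B\setminus e$, such that $T_B(a)=\Phi(a)T_e(a)$ and $\sigma_k(\Phi(a))\le k^{-r/2}$ for all $k$.*

*Proof:* Let $S_i$ be the set of vertices at distance $i$ from $e$. Every edge leaving $S_i$ goes to $S_{i-1}$ or $S_{i+1}$. Hence $T_{S_i}(a)$ is a matrix $\Phi_i$ from $\mathcal E_{\partial B(e,i-1)}$ to $\mathcal E_{\partial B(e,i)}$, and we take $\Phi=\Phi_r\cdots\Phi_1$. An empty layer contributes the scalar $1$.

Since $\sum_j\sigma_j(\Phi_i)^2\le1$, the arithmetic–geometric mean inequality gives $\prod_{j\le k}\sigma_j(\Phi_i)\le k^{-k/2}$. By Horn's inequality,

$$\sigma_k(\Phi)^k\le\prod_{j\le k}\sigma_j(\Phi)\le k^{-kr/2}. \qquad\square$$

### 4.2 Compression of One Edge

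**Lemma 4.2** *Let $e=\{u,v\}$, $B=B(e,r)$, $k\ge1$ and $0<\eta\le1$. By changing only $\mathcal E_e$, $T_u$ and $T_v$, we can obtain a network $T'$ with*

$$\dim\mathcal E'_e\le4b^2\eta^{-2}+2b+kb^{|B|}$$

*such that, for all $a$,*

$$\|T'_e(a)-T_e(a)\|\le\eta,\qquad\|T'_B(a)-T_B(a)\|\le k^{-r/2}.$$

In words, the change is moderately small when seen from nearby, and extremely small when seen from distance $r$. Both estimates will be needed.

*Proof:* In an orthonormal basis $(\epsilon_i)$ of $\mathcal E_e$, write

$$T_u(a_u)=\sum_if_i(a_u)\otimes\epsilon_i,\qquad T_v(a_v)=\sum_i\epsilon_i\otimes g_i(a_v).$$

Let $f_i$ and $g_i$ be the vectors obtained by stacking over all labels. By the singular value decomposition, we may choose the basis so that the $f_i$ are mutually orthogonal. Put $p_i=\|f_i\|^2+\|g_i\|^2$, and discard indices with $p_i=0$. Then $\sum_ip_i\le2b$.

Given numbers $t_i\ge0$, form $T'$ by multiplying both $f_i$ and $g_i$ by $\sqrt{t_i}$. Let $\mathcal E'_e$ be the span of those $\epsilon_i$ with $t_i>0$. We have

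$$T'_e(a)-T_e(a)=\sum_i(t_i-1)\,f_i(a_u)\otimes g_i(a_v). \tag{4}$$

Put $\theta=\eta^2/b$ and impose three conditions:

(a) $t_i\ge0$ and $|t_i-1|\le\theta/p_i$ for every $i$;

(b) the squared norms of all the tensors at $u$ and $v$ are unchanged;

(c) for every labelling of $B$, (4) is orthogonal to the first $k$ right singular vectors of $\Phi(a)$, or to all of them if there are fewer.

Condition (a) confines each $t_i$ to a compact interval. Conditions (b) and (c) are at most $m=2b+kb^{|B|}$ linear equations. The resulting polytope contains $t=(1,\dots,1)$. Choose an extreme point. By (b), $T'$ is a network and $\sum_i(t_i+1)p_i\le4b$.

At an extreme point, at most $m$ coordinates lie in the interior of their intervals. If $t_i$ is a non-zero endpoint, then either $t_ip_i>\theta$ or $p_i>\theta$. There are at most $4b/\theta$ such indices. This proves the bound on the dimension.

By the orthogonality of the $f_i$, the sum over $a_u,a_v$ of the squared norm of (4) is

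$$\sum_i(t_i-1)^2\|f_i\|^2\|g_i\|^2\le\frac14\sum_i(t_i-1)^2p_i^2\le\frac\theta4\sum_i(t_i+1)p_i\le\eta^2 .$$

Finally, (c) and Lemma 4.1 give $\|T'_B(a)-T_B(a)\|\le\eta\,\sigma_{k+1}(\Phi(a))\le k^{-r/2}$. □

### 4.3 Compression of a Matching

The next Lemma is the heart of the argument. It shows that stability is inherited, although positivity is not.

**Lemma 4.3** *Let $F$ be a matching in $\Gamma$. For every network $T$ there is a network $T'$, with $\dim\mathcal E'_e\le e^{C\psi_e}$ for $e\in F$ and all other edge spaces unchanged, such that the following holds. Whenever $T$ is $(K,\kappa)$-stable for a weight $w$, the network $T'$ is $(2K,4\kappa^2)$-stable for $w$, and*

$$\sum_aw(a)\,|T'_V(a)-T_V(a)|\le Kne^{-\lambda}.$$

*Proof:* There are three steps.

*(1) Construction.* For $e\in F$, take $v\in e$ with $\psi_v=\psi_e$, and take $s$ with $|B(v,s)|+\lambda/s\le2\psi_e$. Put

$$r_e=\lceil s/2\rceil,\qquad B_e=B(e,r_e),\qquad\beta_e=|B(e,2r_e)| .$$

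Since $B(e,2r_e)\subseteq B(v,s+2)$, we have $\beta_e+\lambda/r_e\le C\psi_e$. Define

$$\eta_e=(4\kappa\beta_e)^{-2},\qquad\delta_e=e^{-\lambda}(2\kappa)^{-2\beta_e},\qquad k_e=\lceil\delta_e^{-2/r_e}\rceil .$$

List the edges of $F$ as $e_1,e_2,\dots$. Apply Lemma 4.2 with these parameters to each in turn, always in the current network. As $\log k_e\le C(\beta_e+\lambda/r_e)$, the dimensions are as claimed. The construction does not involve $w$.

*(2) Overlap of the balls.* Fix a vertex $v$. List the edges $e\in F$ with $v\in B_e$ in order of increasing $r_e$. If $e$ is the $i$th, then each of the first $i$ edges has an endpoint in $B(e,2r_e)$. These edges are disjoint, so $\beta_e\ge i$. Consequently

$$\sum_{e\in F:\,v\in B_e}4\kappa^2\eta_e\le\frac14\sum_{i\ge1}i^{-2}<\frac12 .$$

Using also $|F|\le n/2$ and $e^{-\lambda}\le1/(2n)$, we obtain for every $j$

$$\kappa_j(v):=\kappa\prod_{i\le j:\,v\in B_{e_i}}(1+4\kappa^2\eta_{e_i})\le2\kappa,\qquad K_j:=K(1+e^{-\lambda})^j\le2K .$$

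*(3) Induction.* Call a set of vertices *closed* if it contains both or neither of the endpoints of each edge in $F$. Every set $H$ lies in a closed set $\bar H$ with $|\bar H|\le2|H|$. Let $h_j$ be the function $h$ after $j$ steps. We claim that

$$h_j(H)\le K_j\prod_{v\in H}\kappa_j(v)\qquad\text{for every closed }H. \tag{5}$$

For $j=0$ this is the hypothesis. Let $e=e_j$, and assume (5) for $j-1$. There are three cases.

- If $e\subseteq H$, then $h_j(H)=h_{j-1}(H)$.

- If $H$ misses $e$ but meets $B_e$, then Lemma 3.1(ii) with $W=e$ gives
$$h_j(H)\le h_{j-1}(H)+\eta_eh_{j-1}(H\cup e).$$
The previous bound is multiplied by at most $1+4\kappa^2\eta_e$. Any vertex of $H\cap B_e$ supplies this factor in (5).

- If $H$ misses $B_e$, then both parts of Lemma 3.1, with $W=B_e$, give
$$h_j(H)\le h_{j-1}(H)+\delta_eh_{j-1}(H\cup\bar B_e).$$
The previous bound is multiplied by at most $1+\delta_e(2\kappa)^{2\beta_e}=1+e^{-\lambda}$. This factor is supplied by $K_j$.

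This proves (5). For an arbitrary set $H$ it follows that

$$h_{T'}(H)\le h_{T'}(\bar H)\le2K(2\kappa)^{2|H|},$$

which is the required stability. By Lemma 3.1 with $H=\emptyset$, step $j$ changes the value by at most $\delta_eh_{j-1}(\bar B_e)\le2Ke^{-\lambda}$ in the weighted norm. There are at most $n/2$ steps. □

### 4.4 Compression of All Edges

*Proof of Theorem 4.4:* A greedy colouring splits the edges of $\Gamma$ into fewer than $2\Delta$ matchings. Apply Lemma 4.3 to each in turn, replacing $(K,\kappa)$ by $(2K,4\kappa^2)$ every time. We obtain a network $T^*$ with $\dim\mathcal E_e\le e^{C\psi_e}$ for all $e$. For each weight in the statement, $T^*$ is $(K^*,\kappa^*)$-stable, where $K^*$ and $\kappa^*$ are constants, and its weighted error is at most $Cne^{-\lambda}$.

Embed each $\mathcal E_e$ isometrically in $\mathbb R^{d_e}$, where $d_e=\lfloor e^{C\psi_e}\rfloor$. Then $T^*_v(a_v)$ lies in a fixed unit ball of dimension $d_v\le e^{C\Delta\psi_v}$. Put $\gamma=e^{-\lambda}/\kappa^*$. Fix a $\gamma$-net of this ball with at most $(3/\gamma)^{d_v}$ points. The list consists of all networks whose tensors belong to these nets, and it has the stated size.

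Let $T'$ be obtained by rounding $T^*$ to the nets. Expand $T'_V$ multilinearly, according to the set $H$ of vertices at which the rounding error is used. This gives

$$\sum_aw(a)|T'_V(a)-T^*_V(a)|\le\sum_{H\ne\emptyset}\gamma^{|H|}h_{T^*}(H)\le K^*\big((1+e^{-\lambda})^n-1\big)\le2K^*ne^{-\lambda}. \qquad\square$$

## 5 Signed Parametrization

In coordinates, the value of a network is

$$T_V(a)=\sum_{(i_e)}\ \prod_vt_v\big(y_v,z_v,(i_e)_{e\ni v}\big),\qquad1\le i_e\le d_e. \tag{6}$$

This is the formula for the canonical DAG in which hidden variable $e$ has $d_e$ states, except that the tables $t_v$ have real entries of either sign.

**Theorem 5.1** *Let $0<\varepsilon\le1/2$ and $\lambda=\log(n/\varepsilon)$. There is a list of at most $\exp(C\lambda\sum_ve^{C\psi_v(\lambda)})$ functions of the form (6), with $d_e\le\min_{v\in e}e^{C\psi_v(\lambda)}$, such that:*

(i) *for every process, some member satisfies*

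$$\sum_x|Q^\xi(x)-T_V(a^\xi(x))|\le\varepsilon\qquad\text{for all experiments }\xi .$$

*If $C$ may also depend on $\alpha$, there is such a list for which:*

(ii) *for every $\alpha$-noisy process, some member satisfies*

$$|Q_V(a)-T_V(a)|\le\varepsilon\,Q_V(a)\qquad\text{for all }a.$$

*Proof:* Apply Theorem 4.4 with $b=q^{\Delta+1}$ to the network of Lemma 3.2, using the weights in the corresponding part of Corollary 3.3. In place of $\lambda$ use $\log(Cn/\varepsilon)$, with $C\ge1$. This is at most a constant multiple of $\lambda$, so Proposition 2.1(i) gives the stated bounds. □

By Proposition 2.1(ii), the tables in (6) contain $n\,(n/\varepsilon)^{O(1/\log\log(n/\varepsilon))}$ numbers in all. The distribution $\pi$ needs a further $O(n)$. Neither count depends on the dimensions of the sources.

## 6 Minimax Risk

We can now state the main theorem precisely.

**Theorem 6.1** *If $\mathcal G$ is $\Delta$-sparse and $N\ge\max\{n,2\}$, then*

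$$R_N(\mathcal Q(\mathcal G))\le\frac{C\log N}{N}\sum_{v\in V}e^{C\psi_v(\log N)} .$$

*A single estimator attains this bound for all $\Delta$-sparse graphs on $V$. If $q\ge3$, then also*

$$R_N(\mathcal C(\mathcal G))\ge\frac cN\sum_{v\in V}e^{c\psi_v(\log N)} .$$

The two bounds are proved in Sections 6.1 and 6.3. Together with Proposition 2.1 they give:

**Corollary 6.2** *For $N\ge\max\{n,16\}$,*

$$R_N(\mathcal Q(\mathcal G))\le nN^{-1+C/\log\log N}.$$

*If in addition $q\ge3$, $N\le e^n$ and $\Gamma$ is a complete binary tree, then $R_N(\mathcal Q(\mathcal G))\ge cnN^{-1+c/\log\log N}$.*

Thus the excess over the rate $n/N$ cannot in general be reduced to a power of $\log N$.

### 6.1 The Upper Bound

We use a standard device (see Yang and Barron, 1999).

**Lemma 6.3** *If $J$ is a strictly positive distribution on sequences of $N+1$ observations, then there is an estimator whose risk at every $P$ is at most $\mathrm{KL}(P^{N+1}\|J)/(N+1)$.*

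*Proof:* Average the predictive distributions $J(\cdot\mid X^1,\dots,X^t)$ over $t=0,\dots,N$. The bound follows from convexity and the chain rule. □

*Proof of the upper bound in Theorem 6.1:* We construct $J$ in two pieces.

*The undirected part.* The probability of a sequence under $\pi^{N+1}$ depends only on its two-way tables of counts along the undirected edges. These tables take at most $(N+2)^{\Delta nq^2}$ values. The function $\sup_\pi\pi^{N+1}$ sums to at most one over the sequences with given tables. Normalizing it, as in Shtarkov (1987), gives a positive distribution $J_U$ such that

$$\pi^{N+1}\le(N+2)^{\Delta nq^2}J_U\qquad\text{for all }\pi.$$

*The conditional part.* Apply Theorem 5.1(i) with $\varepsilon=N^{-3}$, so that $\lambda\le4\log N$. For each member of the list that approximates some process, choose one such process. Mix its conditional distribution given $X_U$ with the uniform distribution, giving the latter weight $\varepsilon$. Call the results *candidates*.

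For every process there is then a candidate $\tilde Q$ with $\|Q^\xi-\tilde Q^\xi\|_1\le4\varepsilon$ and $\tilde Q^\xi\ge\varepsilon q^{-n}$ for all $\xi\in[q]^U$. For $s>t>0$ we have $s\log(s/t)\le(s-t)(1+\log(s/t))$. Hence

$$\mathrm{KL}(Q^\xi\|\tilde Q^\xi)\le4\varepsilon\big(1+\log(q^n/\varepsilon)\big)\le C/N .$$

Let $J_{\mathcal G}$ be $J_U$ times the average, over all candidates, of their $(N+1)$-fold products. For the distribution $P$ of any process,

$$\mathrm{KL}(P^{N+1}\|J_{\mathcal G})\le\Delta nq^2\log(N+2)+C\log N\sum_ve^{C\psi_v(\log N)}+C .$$

Since $J_{\mathcal G}$ is positive, the bound extends by continuity to $\mathcal Q(\mathcal G)$.

Finally let $J$ be the average of $J_{\mathcal G}$ over the at most $(n+1)^{3\Delta n}$ graphs that are $\Delta$-sparse. This adds at most $3\Delta n\log(n+1)$. The sum over $v$ is at least $n$, so it absorbs the other terms, and Lemma 6.3 completes the proof. □

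### 6.2 Marginalizing and Conditioning

Sparsity is not preserved by marginalizing and conditioning. Moreover, an approximation in total variation says nothing after conditioning on an event of exponentially small probability. The relative error in Theorem 5.1(ii) overcomes both difficulties.

**Theorem 6.4** *Let $\mathcal G$ be $\Delta$-sparse with no undirected edges. Fix disjoint sets $S,L\subset V$ and a value $x_S$. Let $\mathcal P$ consist of the distributions obtained from $\alpha$-noisy processes by conditioning on $X_S=x_S$ and marginalizing $X_L$. For $N\ge\max\{n,2\}$,*

$$R_N(\mathcal P)\le\frac{C\log N}{N}\sum_{v\in V}e^{C\psi_v(\log N)},$$

*where $C$ depends only on $\Delta$, $q$ and $\alpha$.*

Here the observations come from the selected population. The bound holds even if the ancestral graph on the remaining variables is complete.

*Proof:* Apply Theorem 5.1(ii) with $\varepsilon=1/N$. As before, choose one process for each member of the list that approximates some $\alpha$-noisy process.

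Two distributions approximated by the same member have pointwise ratio at most $\varrho=(1+\varepsilon)/(1-\varepsilon)$ in either direction. After conditioning and marginalizing, their ratio is at most $\varrho^2$. Their divergence is therefore at most $2\log\varrho\le C/N$. Apply Lemma 6.3 to the uniform mixture of the $(N+1)$-fold products of the chosen conditional margins. □

### 6.3 The Lower Bound

The first Lemma is a form of the method of Assouad (1983).

**Lemma 6.5** *Partition $V$ into blocks. For block $j$, let $P_j$ be a distribution, and let $g_{j1},\dots,g_{jd_j}$ be orthonormal functions of mean zero under $P_j$. Let $0<\tau\le1/(4\sqrt N)$. Suppose that for every array $\theta$ with entries $\pm\tau$ we have $|\sum_i\theta_{ji}g_{ji}|\le1/2$ for all $j$, and*

$$P_\theta=\prod_j\Big(1+\sum_i\theta_{ji}g_{ji}\Big)P_j\in\mathcal P .$$

*Then $R_N(\mathcal P)\ge\tau^2\sum_jd_j/12$.*

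*Proof:* Give $\theta$ the uniform prior. The Bayes estimator is the posterior mean of $P_\theta$. The blocks are independent under the posterior, and each factor is affine in its parameters. So this estimator is $P_{\bar\theta}$, where $\bar\theta$ is the posterior mean of $\theta$.

Taylor's theorem gives $s\log(s/t)-s+t\ge(s-t)^2/(2\max\{s,t\})$. In each block the densities relative to $P_j$ lie in $[1/2,3/2]$. Hence

$$\mathrm{KL}(P_\theta\|P_{\bar\theta})\ge\|\theta-\bar\theta\|^2/3 .$$

If $\theta$ and $\theta'$ differ in one entry, then $\mathrm{KL}(P_\theta\|P_{\theta'})\le\chi^2(P_\theta\|P_{\theta'})\le8\tau^2$. By Pinsker's inequality their $N$-fold products are within $1/2$ in total variation. Any guess at the sign of an entry is therefore wrong with probability at least $1/4$. Thus each entry contributes at least $\tau^2/4$ to $\mathrm E\|\theta-\bar\theta\|^2$. □

A rooted tree in $\Gamma$, with $k$ non-root vertices and depth $r$, is *admissible* if $k(r+2)\le\log_2N$. A single vertex is admissible.

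**Lemma 6.6** *Let $q\ge3$. If $\Gamma$ contains vertex-disjoint admissible trees with $k_1,k_2,\dots$ non-root vertices, then*

$$R_N(\mathcal C(\mathcal G))\ge\frac1{192N}\sum_j2^{k_j}.$$

*Proof:* Name three of the states $+1$, $-1$ and $0$. All variables will ignore their parents in $\mathcal G$, and variables outside the trees will be constant. Different trees use different sources and so are independent.

Consider one tree. For a non-root vertex $u$, let $\mathcal T(u)$ be the set consisting of $u$ and all vertices below it. On the edge above $u$ place a classical source $Z_u$, uniform on $\{\pm1\}^{\mathcal T(u)}$. Vertex $u$ checks whether $Z_u$ agrees with $Z_{u'}$ on $\mathcal T(u')$ for every $u'$ immediately below it. If so, it outputs the coordinate $Z_u(u)$. Otherwise it outputs $0$. Let $Y$ be the vector of these outputs.

The sources at the root together form a uniform vector $Z\in\{\pm1\}^k$. The root outputs a sign $X$ with conditional mean $f(Z)$, where $|f|\le1$. Relative to the distribution with $f=0$, the pair $(X,Y)$ has density

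$$1+X\,\mathrm E[f(Z)\mid Y].$$

The vector $Y$ has no zero exactly when every $Z_u$ is a restriction of $Z$, and in that case $Y=Z$. The sources contain at most $kr$ signs in all. So each $y\in\{\pm1\}^k$ has probability at least $2^{-k(r+1)}$, and $\mathrm E[f(Z)\mid Y=y]=f(y)$. It follows that

$$\max f^2\le2^{k(r+1)}\,\big\|\mathrm E[f(Z)\mid Y]\big\|_2^2 . \tag{7}$$

In particular, the linear map $f\mapsto\mathrm E[f(Z)\mid Y]$ has an image of dimension $2^k$. Choose an orthonormal basis $(\varphi_i)$ of the image, and put $g_i=X\varphi_i(Y)$. These functions are orthonormal with mean zero when $f=0$.

Let $\tau=1/(4\sqrt N)$ and $\theta_i=\pm\tau$. By (7), the function $f$ that maps to $\sum_i\theta_i\varphi_i$ satisfies $\max f^2\le2^{k(r+2)}\tau^2\le1/16$. It therefore defines a mechanism, and $|\sum_i\theta_ig_i|\le1/4$. Now apply Lemma 6.5. □

**Lemma 6.7** *$\Gamma$ contains vertex-disjoint admissible trees with*

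$$\sum_j2^{k_j}\ge c\sum_ve^{c\psi_v(\log N)} .$$

*Proof:* For each $v$, fix a breadth-first search from $v$. Its initial segments are rooted trees. Let $\mathcal T_v$ be the largest admissible one, with $k_v$ non-root vertices.

*(1) We have $\psi_v(\log N)\le C(k_v+1)$.* Put $r=\lfloor\log_2N/(3(k_v+1))\rfloor$. If $r=0$, use radius $1$ in (1). If $r\ge1$, then $|B(v,r)|\le k_v+1$, since otherwise the next initial segment would have depth at most $r$ and would be admissible. Also $(\log N)/r\le6(k_v+1)$.

*(2) Few small balls reach a given vertex.* Fix a vertex $z$ and an integer $m\ge2$. Let $A_s$ be the set of vertices $v$ at distance $s$ from $z$ with $|B(v,s)|\le m$. It is empty for $s\ge m$.

For $s\ge2$, send $v\in A_s$ to a vertex $v'$ that lies $\lfloor s/2\rfloor$ steps along a shortest path from $v$ to $z$. Then $v'\in A_{\lceil s/2\rceil}$, because $B(v',\lceil s/2\rceil)\subseteq B(v,s)$. Vertices with the same image are within distance $s$ of each other, so there are at most $m$ of them. Thus $|A_s|\le m|A_{\lceil s/2\rceil}|$. Since $|A_0|=1$ and $|A_1|\le\Delta$,

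$$\sum_s|A_s|\le\exp(C\log^2m).$$

*(3) Selection.* Go through the trees $\mathcal T_v$ in order of decreasing size, keeping each one that is disjoint from those already kept. Charge every $v$ to a kept tree $\mathcal T_u$ that meets $\mathcal T_v$ and has $k_u\ge k_v$.

Let $z$ be a common vertex, at distance $s$ from $v$. All vertices closer to $v$ than $z$ belong to $\mathcal T_v$, so $|B(v,s)|\le(\Delta+1)(k_u+1)$. There are $k_u+1$ choices of $z$. By step (2), at most $C2^{k_u/2}$ vertices are charged to $\mathcal T_u$. Hence

$$\sum_v2^{k_v/2}\le C\sum_{u\text{ kept}}2^{k_u},$$

and step (1) finishes the proof. □

Lemmas 6.6 and 6.7 give the lower bound, which completes the proof of Theorem 6.1.

## 7 Sparse Markov Models Can Require Exponentially Many Observations

The independence relations of a sparse graph do not by themselves imply any result of the preceding kind.

**Theorem 7.1** *If $\Gamma$ contains a tree with at least three vertices and $k$ leaves, then*

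$$R_N(\mathcal M(\mathcal G))\ge\min\Big\{\frac{2^k}{192N},\frac1{48}\Big\}.$$

*Proof:* Let $W$ be the set of leaves and $D$ the set of other vertices of the tree. Use only two states, named $\pm1$, and put $\chi(x)=\prod_{v\in D}x_v$. For any function $f$ with $|f|\le1$, let

$$P_f(x)=2^{-n}\big(1+\chi(x)f(x_W)\big).$$

We first show that $P_f\in\mathcal M(\mathcal G)$. Suppose that $A_1$ and $A_2$ are m-separated by $A_3$, and let $A$ be the union of the three sets. If $D\not\subseteq A$, then the margin of $P_f$ on $A$ is uniform.

Otherwise the margin is a function of the variables in $D\cup(W\cap A)$. This set is connected in $\Gamma$. It cannot meet both $A_1$ and $A_2$: a shortest path between them within the set would have only colliders in $A_3$ as interior vertices, and so would be m-connecting. The margin therefore does not depend on $x_{A_1}$, or does not depend on $x_{A_2}$. In either case the independence holds.

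Now apply Lemma 6.5 with a single block and the uniform distribution on $\{\pm1\}^V$. Take the $2^k$ functions $2^{k/2}\chi(x)1\{x_W=y\}$, and $\tau=\min\{1/(4\sqrt N),2^{-k/2-1}\}$. □

For a complete binary tree $k=(n+1)/2$. The same family shows how far a canonical DAG can be from generating the whole Markov model.

**Corollary 7.2** *Fix $\Delta$ and $q$, and let $\mathcal G_n$ be the bi-directed complete binary tree on $n$ vertices. Some distribution in $\mathcal M(\mathcal G_n)$ has total variation distance at least $1/2-o(1)$ from $\mathcal Q(\mathcal G')$, for every $\Delta$-sparse graph $\mathcal G'$ on the same vertices without undirected edges.*

*Proof:* There are at most $(n+1)^{3\Delta n}$ such graphs. By Theorem 5.1(i), the union of their models is covered to within $1/n$ in total variation by $\exp(n^{1+o(1)})$ distributions. Let $P'$ be one of these, and choose the values of $f$ to be independent fair signs.

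The distance $\sum_x(P_f(x)-P'(x))_+$ is a sum of $2^k$ independent terms in $[0,2^{-k}]$, one for each value of $x_W$. Its mean is at least $1/2$, because $P_f$ and $P_{-f}$ have disjoint supports. By Hoeffding's inequality, it is below $1/2-1/n$ with probability at most $\exp(-2^{k+1}/n^2)$. A union bound over $P'$ gives the result. □

## 8 Relation to Other Work

### 8.1 Classical Hidden Variables

Rosset et al. (2018) bound the number of states of a classical source by reweighting it with Carathéodory's theorem; see also Fraser (2020). Their bound is exact and in general exponential in $n$. They point out that the method does not bound the dimension of a quantum source. Lemma 4.2 borrows their idea of reweighting. However, a reweighted classical source is again a source, whereas our reweighted network need not come from any process. This is why Lemma 4.3 is required.

Evans (2018) proves that a discrete hidden variable model has the same dimension as its nested Markov model. For a bi-directed graph it follows that $\mathcal C$, $\mathcal Q$ and $\mathcal M$ have equal dimension. Theorems 6.1 and 7.1 show that their sample requirements can still differ exponentially.

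Richardson and Spirtes (2002, Section 8.6) show by Gaussian examples that the canonical DAG need not generate the whole Markov model. Corollary 7.2 is a quantitative discrete counterpart, which allows quantum sources and a change of graph.

### 8.2 Sample Complexity

Dasgupta (1997) treats networks with hidden variables of fixed cardinality. Acharya et al. (2018) and Bhattacharyya et al. (2020) allow unrestricted classical confounders, with bounds that are exponential in the size of the largest district. They also give efficient algorithms and estimate interventional distributions. Theorem 6.1 concerns the distribution from which the data are drawn, and replaces district size by $\psi_v$.

Learning bounds for quantum states and circuits, such as those of Aaronson (2007) and Caro and Datta (2020), grow with the dimension of the systems. They therefore give no bound for $\mathcal Q(\mathcal G)$.

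### 8.3 Hilbert Space and Signed Representations

The representation of two-party quantum correlations by inner products, which underlies (3), goes back to Tsirelson (1980). Truncation of singular values is standard for one-dimensional tensor networks (Verstraete and Cirac, 2006). There each edge separates the graph, while Theorem 4.4 permits arbitrary cycles and controls weighted $\ell_1$ errors.

Signed hidden variables with sufficiently many states reproduce all non-signalling correlations (Al-Safi and Short, 2013). The content of Theorem 5.1 is thus the small number of states. The distributions in Section 7 are modelled on the parity correlations of Popescu and Rohrlich (1994) and van Dam (2013).

## 9 Discussion

We have shown that the canonical DAG of a sparse graph defines a statistically small model, even when its hidden causes are quantum systems of unlimited dimension. One graphical quantity, $\psi_v$, governs the risk in both the classical and the quantum case. The Markov model can be exponentially harder to learn, although it has the same dimension.

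The results have several limits. The two bounds in Theorem 6.1 differ by a factor $\log N$ and in their constants, including those in the exponent, and the constants grow rapidly with $\Delta$. The lower bound uses three states. The estimator averages over a very large list, and we make no claim of computational efficiency.

Finally, each source in a canonical DAG is shared by two variables, and this is used in (3). Entanglement among three parties is known to behave very differently (Pérez-García et al., 2008). We do not know whether sparse systems with such sources can be learned from polynomially many observations.

## References

Aaronson, S. (2007). The learnability of quantum states. *Proc. R. Soc. A* 463, 3089–3114.

Acharya, J., A. Bhattacharyya, C. Daskalakis, and S. Kandasamy (2018). Learning and testing causal models with interventions. arXiv:1805.09697.

Al-Safi, S. W. and A. J. Short (2013). Simulating all nonsignaling correlations via classical or quantum theory with negative probabilities. *Phys. Rev. Lett.* 111, 170403.

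Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296, 1021–1024.

Bell, J. S. (1964). On the Einstein Podolsky Rosen paradox. *Physics* 1, 195–200.

Bhattacharyya, A., S. Gayen, S. Kandasamy, A. Maran, and N. V. Vinodchandran (2020). Learning and sampling of atomic interventions from observations. arXiv:2002.04232.

Caro, M. C. and I. Datta (2020). Pseudo-dimension of quantum circuits. *Quantum Machine Intelligence* 2, 14.

Coladangelo, A. (2020). A two-player dimension witness based on embezzlement, and an elementary proof of the non-closure of the set of quantum correlations. *Quantum* 4, 282.

Dasgupta, S. (1997). The sample complexity of learning fixed-structure Bayesian networks. *Machine Learning* 29, 165–180.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Ann. Statist.* 46, 2623–2656.

Fraser, T. C. (2020). A combinatorial solution to causal compatibility. *J. Causal Inference* 8. arXiv:1902.07091.

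Henson, J., R. Lal, and M. F. Pusey (2014). Theory-independent limits on correlations from generalized Bayesian networks. *New J. Phys.* 16, 113043.

Horn, A. (1950). On the singular values of a product of completely continuous operators. *Proc. Natl. Acad. Sci. USA* 36, 374–375.

Ji, Z., A. Natarajan, T. Vidick, J. Wright, and H. Yuen (2020). MIP\* = RE. arXiv:2001.04383.

Pérez-García, D., M. M. Wolf, C. Palazuelos, I. Villanueva, and M. Junge (2008). Unbounded violation of tripartite Bell inequalities. *Comm. Math. Phys.* 279, 455–486.

Popescu, S. and D. Rohrlich (1994). Quantum nonlocality as an axiom. *Found. Phys.* 24, 379–385.

Richardson, T. and P. Spirtes (2002). Ancestral graph Markov models. *Ann. Statist.* 30, 962–1030.

Rosset, D., N. Gisin, and E. Wolfe (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.* 18. arXiv:1709.00707.

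Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23(3).

Tsirelson, B. S. (1980). Quantum generalizations of Bell's inequality. *Lett. Math. Phys.* 4, 93–100.

van Dam, W. (2013). Implausible consequences of superstrong nonlocality. *Natural Computing* 12, 9–12.

Verstraete, F. and J. I. Cirac (2006). Matrix product states represent ground states faithfully. *Phys. Rev. B* 73, 094423.

Yang, Y. and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1564–1599.
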